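# THE LAPLACIAN TORTOISE WITHOUT A MODEL: DISTRIBUTION-FREE COMPUTATION OF REGRESSION QUANTILES FROM IID SAMPLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Portnoy and Koenker (1997) showed that, in a regular linear model, preprocessing can make $\ell_1$ regression cheaper than least squares in large samples. We show that iid sampling alone suffices for high accuracy. Given $n$ iid observations from any distribution on $\mathbb R^{p+1}$, a randomized algorithm minimizes the $\tau$th quantile regression objective to within $\epsilon\max|y_i|$. Its expected number of real arithmetic operations is $O(s(1+\log(1/\epsilon)/\log n))$, plus a polynomial in $p$, $\log(1/\epsilon)$ and $1/\min(\tau,1-\tau)$. Here $s$ is $n$ plus the number of nonzero design entries. No model, density, moment or rank condition is imposed, so the bound covers bootstrap samples from every data set. For median regression with $n$ above a fixed power of $p$ and $\epsilon\ge2^{-8p}$, the number of passes over the data is optimal up to a constant factor among distribution-free algorithms with $n/p^5$ bits of memory. For a fixed distribution whose response has a bounded conditional density and some finite moment, a bounded number of passes gives the exact solution with probability tending to one.

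## 1. INTRODUCTION

Quantile regression (Koenker and Bassett, 1978) is often chosen because one distrusts the usual assumptions. Responses may be rounded or heavy tailed, designs may contain rare categories, and the linear specification may be only an approximation. Yet the argument that it can be computed as cheaply as least squares depends on assumptions of just this kind.

That argument is due to Portnoy and Koenker (1997). They fit a subsample, draw a confidence band around the fit, and merge the observations on either side of the band into "globs." In a regular linear model about $n^{2/3}$ observations survive. The leading cost is then $O(np)$, against $O(np^2)$ for a QR decomposition. Outside such a model the subsample fit need not converge, and every valid band may meet all the observations. Worst-case algorithms need no model, but at high accuracy they are considerably more expensive than their least-squares counterparts when the design is sparse.

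We show that the model can be dropped altogether. For an iid sample from any distribution, with $n$ sufficiently large, two passes over the data reduce the optimality gap by a fixed power of $n$ (Theorem 5.1). The threshold for $n$ is polynomial in $p$, $\log(1/\epsilon)$ and $1/\min(\tau,1-\tau)$, and does not depend on the distribution. A gap of $n^{-10}\max|y_i|$, for example, then costs only a constant multiple of the time needed to read the data.

The reason is a property of random samples that appears to be new (Theorem 3.1). Over any set of nearly optimal coefficients, the linearized losses of the observations are almost totally ordered. Apart from factors involving the dimension and the tolerances, only $n^{3/2}$ of the $n^2$ pairs can change order by an appreciable amount. This ordering takes the place of the confidence band.

Section 2 reviews earlier work, and Sections 3–5 develop the algorithm. Section 6 constructs a distribution on which no algorithm with limited memory gains more than a fixed power of $n$ per pass. The two main probabilistic arguments are in the Appendix. Our constants and polynomial factors are large, and we report no timings.

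## 2. EARLIER WORK ON $\ell_1$ COMPUTATION

Let $s$ be $n$ plus the number of nonzero entries of the design matrix $X$. Clarkson and Woodruff (2013) solve least-squares problems to high accuracy in $s+\mathrm{poly}(p)$ operations, up to logarithmic factors.

Sampling gives a similar leading term for quantile regression, but with a remainder polynomial in $1/\epsilon$. See Yang, Meng and Mahoney (2014) and Li, Wang, Yang and Zhang (2020). At high accuracy their samples contain all the data.

For tall problems and logarithmic dependence on $\epsilon$, the best general bounds known to us are $\tilde O(\sqrt p\,(s+p^2))$, by Lee and Sidford (2015), and $\tilde O(np+p^{2.5})$, by van den Brand et al. (2021). For linear programs read in passes, Liu et al. (2023) need $\tilde O(\sqrt p)$ passes. Assadi, Karpov and Zhang (2019), building on Clarkson (1995), need order $p$ passes for an exact solution. We know of no improvement on these bounds for iid data without regularity conditions. Extensions of preprocessing, such as Chernozhukov, Fernández-Val and Melly (2022), still rely on an accurate preliminary estimate.

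Several of our ingredients are borrowed. Globs come from Portnoy and Koenker. Correcting a subsample objective by a full-sample gradient is familiar from smooth distributed estimation (Jordan, Lee and Yang, 2019). The proof of Theorem 3.1 uses the identity between generalization error and average replace-one stability (Shalev-Shwartz et al., 2010). It applies that identity much as one bounds the total influence of a monotone Boolean function (O'Donnell, 2014). The lower bound uses pointer chasing (Nisan and Wigderson, 1993) with randomly allocated inputs, as in Chakrabarti, Cormode and McGregor (2008).

## 3. GLOBS AND TANGLED PAIRS

For an observation $z=(x,y)$ put $r_z(b)=y-x'b$ and $\ell_z(b)=\rho_\tau(r_z(b))$, where $\rho_\tau(r)=r(\tau-I(r<0))$. A subscript $i$ stands for $z_i$. Write

$$F(b)=\sum_{i=1}^n\ell_i(b),\qquad G(b)=F(b)-\min F,\qquad Y=\max_i|y_i|,\qquad \tau_0=\min(\tau,1-\tau).$$

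We set aside the trivial cases $Y=0$ and $X=0$. The letter $C$ denotes absolute constants, and $|\cdot|$ is the Euclidean norm. Real arithmetic, square roots, comparisons and uniform random draws have unit cost. Our only sampling assumption is the following.

**Condition S.** At most $\sqrt n$ of the observations are nonrandom. The others are iid from an arbitrary distribution on $\mathbb R^{p+1}$.

Let $\mathcal V$ be the row space of $X$, and let $\hat b\in\mathcal V$ minimize $F$. Put $K(g)=\{b\in\mathcal V:G(b)\le g\}$. For $c\in\mathcal V$ and a matrix $B$ whose columns form a basis of $\mathcal V$, let $E_t=\{c+Bv:|v|\le t\}$. Call $(c,B)$ a *$(g,\kappa)$-frame* if

$$E_{1/\kappa}\subset K(g)\subset E_1 .$$

In that case $(c,tB)$ is a $(g,t\kappa)$-frame for every $t\ge1$.

Given $c$, let $a_z=\tau$ if $r_z(c)\ge0$, and $a_z=\tau-1$ otherwise. The linearized loss is $u_z(b)=a_zr_z(b)$. The error made by globbing $z$ is

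$$D_z(b)=\ell_z(b)-u_z(b)=(-u_z(b))_+/|a_z|. \tag{3.1}$$

Thus $F=U+D$, where the glob $U=\sum u_i$ is affine, $U(c)=F(c)$, and $D=\sum D_i\ge0$. For a frame,

$$D(b)\le G(b)+\kappa tg,\qquad b\in E_t. \tag{3.2}$$

Indeed, $\bar b=c-(b-c)/(\kappa t)$ lies in $K(g)$. Hence $U(c)-U(b)=\kappa t(U(\bar b)-U(c))\le\kappa tg$, while $F(b)-U(c)\le G(b)$.

One might hope that few residuals can vanish on $K(g)$. This is false under Condition S. Let $p=1$ and $\tau=1/2$, and let $z=(n-1,n-1)$ with probability $1/n$ and $z=(1,0)$ otherwise. With probability about $1/e$ the solution set is $[0,1]$, and every residual vanishes somewhere on it.

We therefore compare the observations with one another. For $z=(x,y)$ and $\bar z=(\bar x,\bar y)$, let

$$V(z,\bar z)=|B'(a_zx-a_{\bar z}\bar x)|.$$

This is the largest change in $u_z-u_{\bar z}$ between $c$ and a point of $E_1$. Call the pair *$\lambda$-tangled* if

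$$V(z,\bar z)\ge\max\{\lambda g,\ |\ell_z(c)-\ell_{\bar z}(c)|\}.$$

If the pair is not tangled and $\ell_z(c)\le\ell_{\bar z}(c)$, then

$$u_z\le u_{\bar z}+\lambda g\quad\text{throughout }E_1. \tag{3.3}$$

**Theorem 3.1.** *Assume Condition S. Fix $\gamma>0$, $\kappa\ge1$ and $\lambda\in(0,1]$. Put $g=\gamma Y$ and $H=\log\{2\kappa(1+n/\gamma)/(\lambda\tau_0)\}$. Let $(c,B)$ depend in any way on the data and on independent randomization. Let $Z$ be the number of $\lambda$-tangled ordered pairs of observations when $(c,B)$ is a $(g,\kappa)$-frame, and zero otherwise. Then*

$$\mathbf EZ\le C\,p^{3/2}\kappa^2\lambda^{-1}H\,n^{3/2}.$$

The proof is in Appendix A.1. The level $g$ enters only through a logarithm, so the theorem remains useful far below the scale of statistical error.

## 4. PREPROCESSING WITHOUT A MODEL

Fix $\epsilon\in(0,1/2)$ and set

$$N=n^{1/40},\qquad M=\lceil n/N\rceil,\qquad\lambda=N^{-8}.$$

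Throughout this section we assume that, for a sufficiently large absolute constant $C_0$,

$$N\ge\{C_0\,p\log(n/\epsilon)/\tau_0\}^{C_0}. \tag{4.1}$$

Every fixed polynomial in $p$, $\log(n/\epsilon)$ and $1/\tau_0$ that occurs below is then at most $N$.

We use two standard properties of the ellipsoid method in dimension at most $p$ (Grötschel, Lovász and Schrijver, 1988, Chapters 3–4 and Theorem 4.6.1). Each takes $\mathrm{poly}(p,\log(1/r))$ oracle calls and operations.

- **(E1)** Given values and subgradients of a convex function on the unit ball, one can find a point of the ball whose value is at most the maximum over any ball of radius $r$ inside it.
- **(E2)** Given a separation oracle for a convex body that lies in the unit ball and contains a ball of radius $r$, one can find an enclosing ellipsoid whose concentric contraction by the factor $(p+1)\sqrt p$ lies in the body.

These routines are always stopped at their prescribed iteration bounds.

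**4.1. Implementation.** A cycle takes a $(g,N^2)$-frame and returns a $(g',N^2)$-frame, where $g'=g/N$.

1. Compute the glob $U$. Keep the $2M$ observations with the smallest $\ell_i(c)$.
2. Choose a *pivot* $j$ uniformly from ranks $M+1,\dots,2M$. If it is $\lambda$-tangled with more than half of the lowest $M$ observations, keep all the data.
3. Draw 160 independent vectors $\xi_k$ with independent uniform $[-1,1]$ coordinates. Put $\hat V_i=N\sqrt p\,\max_k|(B\xi_k)'(a_ix_i-a_jx_j)|$. Keep every $i$ with $\hat V_i\ge\max\{\lambda g,|\ell_i(c)-\ell_j(c)|\}$.
4. Sample each remaining observation independently with probability $1/N$, and form the convex function
$$\tilde F=U+\sum_{\rm kept}D_i+N\sum_{\rm sampled}D_i.$$
5. Apply (E1) to $\tilde F$ on $E_1$ with $r=1/(100N^3)$, obtaining a value $v$. Apply (E2) to $\tilde K=\{b\in E_1:\tilde F(b)\le v+g'/2\}$. Return the resulting ellipsoid, dilated by 5 about its center.

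Steps 1–4 take two passes. With linear-time selection, the work on the full data is $O(s)$, since each $x_i$ is multiplied by a bounded number of vectors. All other work involves only the kept and sampled observations, which we call the *working sample*.

**4.2. Accuracy of a cycle.** We need a standard relative approximation bound.

**Lemma 4.1.** *Let $f_1,\dots,f_k$, with $k\le n$, be positive parts of affine functions on $\mathbb R^p$. Sample each with probability $1/N$, and let $0<\eta\le1$. With probability at least $1-n^{-3}$, for all $b$,*

$$\Big|N\sum_{\rm sampled}f_i(b)-\sum_if_i(b)\Big|\le\eta\sum_if_i(b)+\frac{CNp\log n}{\eta}\max_if_i(b).$$

*Proof.* There are at most $(n+1)^{p+2}$ sets of the form $A=\{i:f_i(b)>t\}$ with $t>0$. By Bernstein's inequality and a union bound, $N$ times the sampled count of each such set differs from $\#A$ by at most $\eta\#A+CNp\eta^{-1}\log n$. Integrate over $0<t<\max_if_i(b)$. ∎

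**Lemma 4.2.** *For any data, a cycle started from a $(g,N^2)$-frame returns a $(g',N^2)$-frame with probability at least $1-2n^{-3}$.*

*Proof.* For a nonzero vector $w$, the variable $\xi_k'w$ is bounded by $\sqrt p|w|$ and has density at most $\sqrt p/(2|w|)$. Hence always

$$\hat V_i\le N^2V(z_i,z_j), \tag{4.2}$$

and $\hat V_i<V(z_i,z_j)$ has probability at most $N^{-160}=n^{-4}$. With probability at least $1-n^{-3}$, therefore, every observation tangled with the pivot is kept.

Suppose this happens and $i$ is not kept. Applying (3.3) twice gives at least $M/2$ indices $k$ such that

$$u_k\le u_i+2\lambda g\quad\text{on }E_1. \tag{4.3}$$

For each of them, (3.1) gives $\tau_0D_i\le2\lambda g+D_k$. Averaging yields $D_i\le2(\lambda g+D/M)/\tau_0$ on $E_1$.

Now apply Lemma 4.1, with $\eta=N^{-4}$, to the observations that were not kept. Together with (3.2), it gives on $E_1$

$$|\tilde F-F|\le N^{-4}D+N^6(\lambda g+D/M)\le2N^{-4}G+3N^{-2}g\le(G+g')/100. \tag{4.4}$$

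By convexity, $K(g'/100)$ contains the image of $E_{1/N^2}$ under contraction toward $\hat b$ by the factor $100N$. In the coordinates of $E_1$ this is a ball of radius $1/(100N^3)$. So (E1) and (4.4) give

$$-0.01g'\le v-\min F\le0.03g'.$$

A second use of (4.4) gives $K(g'/3)\subset\tilde K\subset K(g')$. Finally, $K(g')\subset\hat b+3(K(g'/3)-\hat b)$, and this set lies in the fivefold dilation of any ellipsoid containing $\tilde K$. The output is thus a frame with $\kappa=5(p+1)\sqrt p\le N^2$. ∎

**4.3. The first frame.** Let $S$ be an $M\times n$ matrix whose independent columns each have a single random sign in a uniformly chosen position. The product $SX$ costs $O(s+Mp)$ operations. With probability at least $1-Cp^2/M$,

$$\tfrac12|Xb|\le|SXb|\le2|Xb|\quad\text{for all }b.$$

This is the embedding of Clarkson and Woodruff (2013), with the probability bound of Nelson and Nguyen (2013). On this event $SX$ has row space $\mathcal V$.

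In the same pass, sample observations at rate $1/N$ and put

$$q(b)=|SXb|+\sum_{\rm sampled}|x_i'b|.$$

Apply Lemma 4.1 with $\eta=1/2$ to the positive and the negative parts of $x_i'b$. This gives

$$q(b)/3\le\|Xb\|_1\le CNp(\log n)\,q(b).$$

Put $g_0=2nY$. Since $\tau_0\|Xb\|_1-nY\le F(b)\le nY+\|Xb\|_1$, we have within $\mathcal V$

$$\{q\le nY/(CNp\log n)\}\subset K(g_0)\subset\{q\le12nY/\tau_0\}.$$

In the norm $|SXb|$, the last body lies between two balls whose radii have ratio $O(\sqrt n)$, so (E2) applies. The body is symmetric, so we may recenter the resulting ellipsoid at zero. We obtain a $(g_0,N^2)$-frame in $O(s)$ expected operations, with failure probability at most $N^{-38}$.

## 5. COMPUTATIONAL COMPLEXITY

When (4.1) holds, the algorithm builds the first frame, runs cycles until $g\le\epsilon Y$, and returns the last center. When (4.1) fails, it orthonormalizes the columns of $X$ and applies (E1) to the whole problem.

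**Theorem 5.1.** *Let $0<\tau<1$, $0<\epsilon<1/2$ and $n\ge2$, and put $k=1+\log(1/\epsilon)/\log n$. For every data set, the algorithm returns with probability at least $1-n^{-1/2}$ a vector $b$ satisfying*

$$F(b)\le\min F+\epsilon\max_i|y_i|.$$

*Under Condition S its expected number of operations is at most*

$$C\,k\,\mathbf Es+\{p\log(1/\epsilon)/\tau_0\}^{C}.$$

*If (4.1) also holds, it makes $O(k)$ passes, and each working sample has expected size $O(n^{39/40})$. All constants are absolute.*

*Proof.* If (4.1) fails, $n$ is bounded by a polynomial in $p\log(1/\epsilon)/\tau_0$. In orthonormal coordinates $F$ is $\sqrt n$-Lipschitz and $|\hat b|\le2nY/\tau_0$. The second term of the bound therefore pays for (E1).

Suppose (4.1) holds. There are $\lceil40\log(2n/\epsilon)/\log n\rceil=O(k)$ cycles. By Section 4, all the frames are valid except with probability at most $2N^{-38}\le n^{-1/2}$. This proves the accuracy claim.

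Consider one cycle. Its level is a nonrandom multiple of $Y$. Let $Z$ count the $\lambda$-tangled pairs for $(c,N^2B)$, which is a $(g,N^4)$-frame whenever the input frame is valid. Theorem 3.1 and (4.1) give

$$\mathbf EZ\le N\cdot N^8\cdot N^8\cdot n^{3/2}=N^{77}.$$

Condition on the data and on a valid input frame. By (4.2), every observation kept in Step 3 forms with the pivot a pair counted by $Z$. Averaged over the pivot, there are at most $Z/M$ such observations. At most $2Z/M$ of the $M$ possible pivots cause Step 2 to keep everything.

Since $n=N^{40}$ and $M\ge N^{39}$, the expected size of the working sample is at most

$$2M+\frac nN+\frac{\mathbf EZ}{M}+\frac{2n\,\mathbf EZ}{M^2}+2nN^{-38}=O(n/N).$$

The last term accounts for an invalid frame. By (4.1), Steps 2 and 5 cost at most $N$ operations per member of the working sample. The expected cost of the cycle is therefore $O(\mathbf Es)$. ∎

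An upper bound on the density turns high accuracy into exactness. We need no lower bound on the density, no linear model and no condition on the covariates.

**Corollary 5.2.** *Fix $p$, $\tau$ and a distribution under which $y$ has a uniformly bounded conditional density given $x$, and $\mathbf E|y|^a<\infty$ for some $a>0$. For iid samples, with probability tending to one as $n\to\infty$, an exact regression quantile can be computed in at most $C(1+1/a)$ passes and $C(1+1/a)s$ operations.*

*Proof.* With probability tending to one, $Y\le n^{2/a}$. Run $O(1+1/a)$ cycles to reach a level $g\le n^{-4}$, and then perform Steps 1–3 once more. We claim that $F^\circ=U+\sum_{\rm kept}D_i$ has the same minimizers as $F$.

First, with probability tending to one, no $b$ has $2p+1$ residuals of modulus at most $n^{-3}$. To see this, fix $2p+1$ design rows and choose among them a basis of maximal volume for their span. Each other row is a combination of the basis with coefficients in $[-1,1]$. If all these residuals were small, at least $p+1$ responses would lie within $(p+1)n^{-3}$ of values determined by the design and the basis responses. This has probability $O(n^{-3(p+1)})$, and there are at most $n^{2p+1}$ sets of rows.

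Now suppose that an observation that was not kept has $D_i(b)>0$ for some $b\in K(g)$. By (4.3), at least $M/2$ indices satisfy $u_k(b)\le2\lambda g$. One of them has $|r_k(b)|>n^{-3}$. For large $n$ this forces $u_k(b)<0$, and hence $D(b)>n^{-3}$, contradicting (3.2).

Thus $F^\circ=F$ on $K(g)$. Convexity along rays from $\hat b$ gives $F^\circ>\min F$ on the rest of $\mathcal V$, which proves the claim.

For fixed $p$, a sum of $m$ maxima of two affine functions can be minimized exactly in $O(m)$ operations (Zemel, 1984). Here $m=O_p(n^{39/40})$. This step and all the work on the earlier working samples therefore cost $o_p(n)$. ∎

*Remarks.* (1.) A bootstrap sample is iid given the data. Theorem 5.1 thus bounds the expected cost of a bootstrap replication for every data set.

(2.) An $\ell_1$ penalty with nonrandom weights amounts to $2p$ nonrandom observations. Condition S allows these when $2p\le\sqrt n$.

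(3.) The proof uses fresh independent draws. We make no claim about the cost for a fixed data set that has merely been shuffled.

## 6. A LOWER BOUND FOR IID SAMPLES

We now consider randomized algorithms that read the sample repeatedly, in the order drawn, and retain a limited number of bits between observations. Computation and random coins are free.

**Theorem 6.1.** *Let $n$ be sufficiently large, and let $T\ge2$ be an integer with $5T\log_2n\le p\le n^{1/10}$. There is a distribution on $\mathbb R^{p+1}$, depending on $n$ and $T$, whose entries have $O(T\log n)$ bits and which has the following property for $\tau=1/2$. Any algorithm with at most $n/p^5$ bits of memory that attains $G(b)\le n^{-40T}Y$ with probability at least $2/3$ on $n$ iid observations makes more than $(T-1)/100$ passes.*

*Proof.* Let $L=\lceil4\log_2n\rceil$ and $d=T(L+1)\le p$. Let $Q$ be the largest power of two not exceeding $n/(d\log^2n)$. Only the coefficients $b_1,\dots,b_d$ are used, and $b_0=0$.

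*The distribution.* An observation chooses $j$ uniformly from $\{1,\dots,d\}$ and has residual

$$\theta_j\,\omega\,(\alpha+\beta b_{j-1}-b_j).$$

The $T$ indices $j\equiv1\pmod{L+1}$ are *tables*, and the others are *folds*. Set $\theta_1=1$. Let $\theta_{j+1}/\theta_j$ equal $2^{-2L}$ if $j$ is a table and $2^{-5}$ if it is a fold.

At a fold, $\omega=1$ and $(\alpha,\beta)$ is uniform on $\{(0,2),(2,-2),(0,0)\}$.

At a table, $\alpha=2^{-L}(2h+f/Q)$, and the following variables are independent and uniform:

$$h\in\{0,\dots,2^{L-2}-1\},\quad f\in\{0,\dots,Q-1\},\quad\beta\in\{0,\tfrac1{128}\},\quad\omega\in[1,2)\cap2^{-L}\mathbb Z.$$

Call $f$ the *digit* of the observation. Call everything in the sample except the digits the *skeleton*.

*A typical skeleton.* With probability $1-o(1)$ the following statements hold.

(i) The count at each index, and the count of each type at each fold, is within 10% of its mean.

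(ii) At each table and for each $k\in\{0,\dots,Q-1\}$, the integers $h+2^{L-1}\beta k/Q$ are distinct. In their increasing order, no initial segment carries exactly half of the total weight $\sum\omega$.

(iii) At each table, with the digits set to zero, each of $[0,0.11]$ and $[0.39,0.5]$ contains fewer than 30% of the $\alpha$'s. Every open subinterval of $[0,1/2]$ of length $1/(128Q)$ contains at least two $\alpha$'s of each slope.

Statements (i) and (iii) follow from binomial tail bounds. Statement (ii) fails with probability $O(Qn^22^{-L})$.

Number the tables $t=0,\dots,T-1$. By (ii), the weighted median of the values $\alpha+\beta k/Q$ at table $t$ is attained by a single observation $i(t,k)$, which the skeleton determines.

The map $k\mapsto i(t,k)$ is injective. Indeed, since the weights lie in $[1,2)$, (iii) places the $\alpha$ of a median observation in $[0.1,0.4]$. When $k$ changes, at least two observations of the other slope pass it, all in the same direction. Their total weight exceeds its own, so it ceases to be the median.

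*The solution.* Define $b^\circ_j$ successively as the weighted median of $\alpha+\beta b^\circ_{j-1}$ at index $j$. By (i), a fold applies the map $x\mapsto\min(2x,2-2x)$ on $[0,1]$. Its $L$th iterate is $\mathrm{dist}(2^Lx,2\mathbb Z)$.

A table followed by $L$ folds therefore sends $k/Q$ to $f/Q$, where $f$ is the digit of $i(t,k)$. Hence $b^\circ_d=k_T/Q$, where $k_0=0$ and $k_{t+1}$ is the digit of $i(t,k_t)$.

Consider $\sum\omega|\alpha+\beta b_{j-1}-b_j|$ over the observations at index $j$. It is $(2n/d)$-Lipschitz in $b_{j-1}$. At $b_{j-1}=b^\circ_{j-1}$, it increases on both sides of $b_j^\circ$ with slope at least $\mu_j$. Here $\mu_j=n/(5d)$ at a fold and $\mu_j=2^{-L}$ at a table.

Put $e_j=|b_j-b_j^\circ|$. Since $\theta_{j+1}(2n/d)\le\theta_j\mu_j$,

$$2G(b)\ge\sum_j\theta_j\{\mu_je_j-(2n/d)e_{j-1}\}\ge\theta_de_d\ge n^{-35T}e_d.$$

As $Y\le2$, an output of the required accuracy determines $k_T$.

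*The passes.* Divide the sample into $J=400T$ consecutive blocks of nearly equal size. By exchangeability and a hypergeometric tail bound, with probability $1-o(1)$ no block contains more than $2Q/J$ of the observations $i(t,\cdot)$ for any $t$.

Fix such a skeleton, the coins, and the digits of all the other observations. The remaining digits are independent and uniform. Each block acts as a player who announces the memory state at its end, and the last player also announces the parity of the computed $k_T$.

With at most $(T-1)/100$ passes, the players announce $O(T^2n/p^5)=o(Q/T^2)$ bits. Also $T\log_2Q=o(Q/T^2)$. Lemma A.1 now bounds the overall success probability by $0.6+o(1)<2/3$. ∎

*Remarks.* (1.) On these data, every frame of our algorithm is determined by its coins, its working samples and exactly stored sums. When $n$ exceeds a fixed power of $p$, these fit in $n/p^5$ bits with high probability. For such $n$ and $\epsilon\ge2^{-8p}$, the distribution-free pass complexity of median regression with this memory is therefore

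$$\Theta\big(1+\log(1/\epsilon)/\log n\big).$$

(2.) Taking $T$ as large as possible shows that exact solution can require order $p/\log n$ passes. Corollary 5.2 therefore has no analogue with this memory that is uniform over all distributions.

## 7. CONCLUSIONS

In large samples, the computational case for quantile regression does not depend on a correct model. Iid sampling alone brings the cost of a highly accurate fit down to the order of the input size, as for least squares, and the rate of progress per pass is the best possible up to a constant. We have not tried to optimize the exponent $39/40$ or the threshold (4.1). Lowering them far enough for practical use, without bringing back a model, remains open.

## APPENDIX A

**A.1. Proof of Theorem 3.1.** We use three standard facts.

- For at most $n$ iid points and a class of sets of VC dimension $v$, the expected supremum of the absolute centered counts is at most $C\sqrt{vn}$ (Vershynin, 2018, Theorem 8.3.23).
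- A one-dimensional marginal of a log-concave law is log-concave, and its density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Section 5).
- Reweighting a law on the line by a nondecreasing function cannot lower the mean of a nondecreasing function. This is Chebyshev's association inequality.

*Step 1: preliminaries.* Condition on the index and value of the iid observation with the largest $|y_i|$, breaking ties by independent uniform labels and conditioning on its label too. Then $Y$ and $g$ are constants. The remaining random observations $z_i$, $i\in\mathcal I$, are iid from some law $P$, and at most $\sqrt n+1$ indices lie outside $\mathcal I$. Draw independent copies $z_i^*$, $i\in\mathcal I$, from $P$.

On $K(g)$, every sample residual has modulus at most $(nY+g)/\tau_0$. For a frame it follows that

$$V(z_i,z_j)\le\bar V:=2\kappa(nY+g)/\tau_0.$$

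We may therefore add the requirement $V\le\bar V$ to the definition of a tangled pair without changing $Z$.

*Step 2: the total effect of replacements is small.* Fix $R>0$. Let $\pi$ be the probability measure on $\{b\in\mathbb R^p:|b|\le R\}$ with density proportional to $\exp(-pF(b)/g)$. Define $\pi^i$ in the same way, with $z_i$ replaced by $z_i^*$. Writing $h_i=\ell_{z_i}-\ell_{z_i^*}$, we have $d\pi^i\propto\exp(ph_i/g)\,d\pi$.

Let $\Psi$ be the odd continuous function with derivative $1/(|t|+\lambda g)$ for $|t|<201\bar V$ and derivative zero beyond. Then $|\Psi|\le CH$. By the association inequality,

$$\Delta_i:=\int\Psi(h_i)\,d\pi^i-\int\Psi(h_i)\,d\pi\ge0.$$

Exchanging $z_i$ and $z_i^*$ interchanges $\pi$ and $\pi^i$ and reverses the sign of $h_i$. Hence

$$\mathbf E\sum_{i\in\mathcal I}\Delta_i=-2\,\mathbf E\int\sum_{i\in\mathcal I}\Psi(h_i)\,d\pi\le2\,\mathbf E\sup_b\Big|\sum_{i\in\mathcal I}\Psi(h_i(b))\Big|\le CH\sqrt{pn}. \tag{A.1}$$

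For the last inequality, write $\Psi(h)=\int_0^\infty\{I(h>t)-I(h<-t)\}\,d\Psi(t)$. The two events have equal probability. Each is a Boolean combination of four halfspaces in $(z_i,z_i^*)$, so the VC dimension is $O(p)$.

*Step 3: two properties of $\pi$.* Until Step 5, suppose that $(c,B)$ is a frame and that $E_1$ lies in the ball of radius $R$.

Give $G$ the value $+\infty$ outside that ball. By convexity, $tG(\hat b+v/t)$ is nonincreasing in $t$, so $t^p\int e^{-tG}$ is nondecreasing. Differentiating its logarithm at $t=p/g$ gives $\int G\,d\pi\le g$. Thus $\Omega=\{G\le100g\}$ has $\pi(\Omega)\ge0.99$.

The projection of $\Omega$ onto $\mathcal V$ lies in $\hat b+100(K(g)-\hat b)\subset E_{199}$. By (3.2),

$$D\le300\kappa g\quad\text{on }\Omega. \tag{A.2}$$

Next, let $w$ be an affine function with $\max_{E_1}|w-w(c)|=V>0$. We claim that

$$\text{the density of }w\text{ under }\pi\text{ is at most }5p\kappa/V. \tag{A.3}$$

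Choose $b_\pm\in E_{1/\kappa}$ with $w(b_+)-w(b_-)=2V/\kappa$, and put $\theta=1/(2p)$. Convexity gives $G((1-\theta)b+\theta b_\pm)\le G(b)+\theta g$. Since $e^{-1/2}(1-\theta)^p\ge0.3$, the measure $\pi$ dominates $0.3$ times its image under each of the maps $b\mapsto(1-\theta)b+\theta b_\pm$.

For independent draws $b,\bar b$ from $\pi$, it follows that $w(b)-w(\bar b)\ge V/(p\kappa)$ with probability at least $0.045$. The standard deviation of $w$ is thus at least $V/(5p\kappa)$, and log-concavity gives (A.3).

*Step 4: a tangled replacement has a noticeable effect.* Put

$$t_0=\frac{\lambda g}{100p\kappa},\qquad\chi(z)=\pi(\Omega\cap\{D_z>t_0\}).$$

Suppose that $(z_i,z_i^*)$ is tangled, that $x_i^*\in\mathcal V$, and that $\chi(z_i)+\chi(z_i^*)\le0.1$. Let $V=V(z_i,z_i^*)$, $w=u_{z_i}-u_{z_i^*}$ and $t=V/(100p\kappa)\ge t_0$.

Since $|w(c)|\le V$, we have $|w|\le200V$ on $\Omega$. The median $m$ of $w$ under $\pi$ therefore satisfies $|m|\le200V$. By (A.3), each of the events $w\ge m+2t$ and $w\le m-2t$ has measure at least $0.4$.

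Moreover, $h_i-w=D_{z_i}-D_{z_i^*}$ has modulus at most $t_0$ outside a set of measure at most $0.11$. Consequently

$$\pi(h_i\ge m+t)\ge\tfrac14,\qquad\pi(h_i\le m-t)\ge\tfrac14.$$

Let $\beta=\lambda/(50\kappa)$. Let $\log\phi$ equal $0$ below $m-t$, equal $\beta$ above $m+t$, and be linear in between. Since $\beta/(2t)\le p/g$, the ratio $e^{ph/g}/\phi(h)$ is nondecreasing. The association inequality gives

$$\Delta_i\ge\frac{\mathrm{Cov}_\pi(\phi(h_i),\Psi(h_i))}{\int\phi(h_i)\,d\pi}\ge\frac{\beta}{16e}\{\Psi(m+t)-\Psi(m-t)\}\ge\frac{\beta}{16e}\cdot\frac{2t}{202V}\ge\frac{\lambda}{Cp\kappa^2}.$$

The second inequality comes from writing the covariance in terms of two independent draws. The third uses $\lambda g\le V\le\bar V$.

For every $i\in\mathcal I$ we therefore have

$$I\{(z_i,z_i^*)\text{ tangled}\}\le Cp\kappa^2\lambda^{-1}\Delta_i+10\chi(z_i)+10\chi(z_i^*)+I(x_i^*\notin\mathcal V). \tag{A.4}$$

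*Step 5: summation.* The first term of (A.4) is controlled by (A.1), since $\Delta_i\ge0$ for all data. For the second, (A.2) gives

$$\sum\chi(z_i)\le300\kappa g/t_0=Cp\kappa^2/\lambda.$$

As $b$ and $c$ vary, the sets $\{z:D_z(b)>t_0\}$ have VC dimension $O(p)$. So $\sum\chi(z_i^*)$ exceeds $\sum\chi(z_i)$ by at most a variable of mean $C\sqrt{pn}$.

Among $|\mathcal I|+1$ vectors, at most $p$ lie outside the span of the others. By exchangeability, the last term of (A.4) has total expectation at most $p$.

Sum (A.4) over $i$, take expectations on the event assumed in Step 3, and let $R\to\infty$. With $A_i=\{z:(z_i,z)\text{ is tangled}\}$, the independence of $z_i^*$ from the data and the frame gives

$$\mathbf E\Big[I\{(c,B)\text{ is a frame}\}\sum_{i\in\mathcal I}P(A_i)\Big]\le Cp^{3/2}\kappa^2\lambda^{-1}H\sqrt n. \tag{A.5}$$

Each $A_i$ is a Boolean combination of a bounded number of quadratic inequalities in $z$. The class of all such sets has VC dimension $O(p^2)$. Hence

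$$\#\{j\in\mathcal I:z_j\in A_i\}\le nP(A_i)+W\quad\text{for all }i,\qquad\mathbf EW\le Cp\sqrt n.$$

At most $2n(\sqrt n+1)$ ordered pairs involve an index outside $\mathcal I$. Summing over $i$ and using (A.5) completes the proof. ∎

**A.2. Pointer chasing.**

**Lemma A.1.** *Let $Q$ be even and $T\ge2$. Let $f(t,k)$, for $0\le t<T$ and $0\le k<Q$, be independent and uniform on $\{0,\dots,Q-1\}$. Put $k_0=0$ and $k_{t+1}=f(t,k_t)$. The entries are allocated in a fixed way to $J=400T$ players, none of whom holds more than $2Q/J$ entries for any one $t$. The players broadcast messages of fixed lengths in cyclic order, for at most $(T-1)/100$ rounds. Suppose that the total length plus $T\log_2Q$ is at most $Q/(100T)^2$. Then the transcript predicts the parity of $k_T$ with probability at most $0.6$.*

*Proof.* We may assume that the players are deterministic. Continue the cyclic order with empty messages after the protocol ends. Let $o_t$ be the holder of $f(t,k_t)$. Let $\sigma_0$ be the first turn of $o_0$, and let $\sigma_{t+1}$ be the first turn of $o_{t+1}$ at or after $\sigma_t$.

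Let $\mathcal H_t$ consist of $k_0,\dots,k_t$ and the messages before turn $\sigma_t$. Each value of $\mathcal H_t$ imposes separate conditions on the separate players. Their inputs are therefore conditionally independent.

Let $\nu_t(t',k)$ be the total variation distance between the uniform law and the law of $f(t',k)$ given $\mathcal H_t$. Put $\delta_t=\mathbf E\nu_t(t,k_t)$, so that $\delta_0=0$.

The entropy of $\mathcal H_t$ is at most $Q/(100T)^2$ bits. As the entries are independent, their mutual informations with $\mathcal H_t$ sum to at most this amount. Pinsker's inequality and Cauchy–Schwarz give

$$\mathbf E\,\frac1Q\sum_k\nu_t(t+1,k)\le\frac1{100T}.$$

If $o_{t+1}\ne o_t$, passing from $\mathcal H_t$ to $\mathcal H_{t+1}$ imposes no new condition on the input of $o_{t+1}$. Thus $\nu_{t+1}(t+1,k_{t+1})\le\psi(k_{t+1})$, where $\psi(k)=1$ if $o_t$ holds $f(t+1,k)$, and $\psi(k)=\nu_t(t+1,k)$ otherwise.

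The function $\psi$ is determined by $\mathcal H_t$ and takes values in $[0,1]$. Comparing $k_{t+1}$ with a uniform draw gives

$$\delta_{t+1}\le\delta_t+\frac2J+\frac1{100T}.$$

Hence $\delta_t\le0.015$ for all $t<T$.

The same comparison gives $\mathbf P(\sigma_{t+1}-\sigma_t<J/40)\le0.05+0.015$. By Markov's inequality, with probability at least $0.87$ more than half of the $T-1$ waits have length at least $J/40$. In that case $\sigma_{T-1}>(T-1)J/80$, so the whole transcript is part of $\mathcal H_{T-1}$.

The event that the protocol ends before turn $\sigma_{T-1}$ is itself determined by $\mathcal H_{T-1}$. The success probability is therefore at most $\tfrac12+\tfrac12(0.13)+\delta_{T-1}<0.6$. ∎

## REFERENCES

ASSADI, S., N. KARPOV AND Q. ZHANG (2019). Distributed and streaming linear programming in low dimensions, *Proc. PODS*. arXiv:1903.05617.

VAN DEN BRAND, J., Y.T. LEE, Y.P. LIU, T. SARANURAK, A. SIDFORD, Z. SONG AND D. WANG (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, *Proc. STOC*.

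CHAKRABARTI, A., G. CORMODE AND A. MCGREGOR (2008). Robust lower bounds for communication and stream computation, *Proc. STOC*.

CHERNOZHUKOV, V., I. FERNÁNDEZ-VAL AND B. MELLY (2022). Fast algorithms for the quantile regression process, *Empirical Economics*, **62**. arXiv:1909.05782.

CLARKSON, K.L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM*, **42**, 488–499.

CLARKSON, K.L. AND D.P. WOODRUFF (2013). Low rank approximation and regression in input sparsity time, *Proc. STOC*.

GRÖTSCHEL, M., L. LOVÁSZ AND A. SCHRIJVER (1988). *Geometric Algorithms and Combinatorial Optimization*, Springer: Berlin.

JORDAN, M.I., J.D. LEE AND Y. YANG (2019). Communication-efficient distributed statistical inference, *Journal of the American Statistical Association*, **114**, 668–681.

KOENKER, R. AND G. BASSETT (1978). Regression quantiles, *Econometrica*, **46**, 33–50.

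LEE, Y.T. AND A. SIDFORD (2015). Efficient inverse maintenance and faster algorithms for linear programming, *Proc. FOCS*. arXiv:1503.01752.

LI, Y., R. WANG, L. YANG AND H. ZHANG (2020). Nearly linear row sampling algorithm for quantile regression, *Proc. ICML*. arXiv:2006.08397.

LIU, S.C., Z. SONG, H. ZHANG, L. ZHANG AND T. ZHOU (2023). Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching, *Proc. ICALP*. arXiv:2009.06106.

LOVÁSZ, L. AND S. VEMPALA (2007). The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, **30**, 307–358.

NELSON, J. AND H.L. NGUYEN (2013). OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings, *Proc. FOCS*.

NISAN, N. AND A. WIGDERSON (1993). Rounds in communication complexity revisited, *SIAM Journal on Computing*, **22**, 211–219.

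O'DONNELL, R. (2014). *Analysis of Boolean Functions*, Cambridge University Press.

PORTNOY, S. AND R. KOENKER (1997). The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators, *Statistical Science*, **12**, 279–300.

SHALEV-SHWARTZ, S., O. SHAMIR, N. SREBRO AND K. SRIDHARAN (2010). Learnability, stability and uniform convergence, *Journal of Machine Learning Research*, **11**, 2635–2670.

VERSHYNIN, R. (2018). *High-Dimensional Probability*, Cambridge University Press.

YANG, J., X. MENG AND M.W. MAHONEY (2014). Quantile regression for large-scale applications, *SIAM Journal on Scientific Computing*, **36**, S78–S110.

ZEMEL, E. (1984). An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems, *Information Processing Letters*, **18**, 123–128.
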